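# CYCLING OF THE COLEMAN–LI METHOD ON NONDEGENERATE LINEAR $l_\infty$ PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coleman and Li proposed an affine scaling algorithm and a hybrid Newton algorithm for the linear $l_\infty$ problem, and stated that both converge whenever the problem is primal and dual nondegenerate. This is shown to be false for the line search they describe, which stops just short of the minimizer along the ray. For every $n\ge5$ there are nondegenerate problems in $n$ variables on which the iterates, computed exactly from the least squares starting point, circle three nonoptimal vertices forever. The dimension is best possible for the hybrid algorithm with its published parameters: for $n\le 4$ it converges whenever its iterates are defined. Two more cautious line searches restore the theorem in all dimensions. With each of the three line searches, a nondegenerate problem with two variables and five residuals can require a number of iterations exponential in the length of the data.

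**Key words.** discrete Chebyshev problem, affine scaling method, piecewise linear line search, cycling, lower bound

**AMS(MOS) subject classifications.** 65K05, 90C05, 41A50

## 1. Introduction.

Let $A=[a_1,\dots,a_m]\in\Re^{n\times m}$, $m>n$, and $b\in\Re^m$. The linear $l_\infty$ problem is to minimize

$$\psi(x)=\max_{1\le i\le m}|r_i(x)|,\qquad r_i(x)=b_i-a_i^Tx .$$

Coleman and Li [2] solve it by combining weighted least squares directions with a line search that may cross the hyperplanes where $\psi$ is not differentiable. Their Theorem 10 asserts that the iterates converge on every primal and dual nondegenerate problem, and their global and quadratic convergence statements rest on it. For its proof the reader is referred to the analogous argument for the $l_1$ problem [3].

Such a theorem is natural to expect. Ordinary affine scaling converges on nondegenerate linear programs for every step fraction below one [11]. Its known difficulties come from degeneracy. Fractions up to $2/3$ are then still safe [9], but with larger fractions the dual estimates may diverge [4], and Mascarenhas [5] found convergence to a nonoptimal vertex. Muramatsu [7] obtained failure without degeneracy, but for a semidefinite program. None of these methods crosses a breakpoint.

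In this paper we determine how much of the Coleman–Li theorem is true.

1. It holds for $n\le3$. For the hybrid algorithm it also holds for $n=4$ if the parameter $\gamma$ is at least $1/\sqrt2$; the published value is $.99$. It holds for all $n$ if the line search is restricted in either of two ways (§3).
2. With the line search described in the text of [2], it fails for every $n\ge5$, for both algorithms (§4).
3. None of these versions is polynomial with the published step fraction, even for $n=2$ (§5).

We know of no earlier nondegenerate counterexample, or iteration lower bound, for these $l_\infty$ algorithms. Descent sequences that approach a closed polygon go back to Powell [8]; see [1] for smooth convex examples. Exponential behavior of ordinary affine scaling trajectories near the boundary was studied by Megiddo and Shub [6]. Our orbit is found as a fixed point in a space of sequences, as in the Lyapunov–Perron construction of stable manifolds.

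We use the following notation. The linear part of an affine function $f$ is $\dot f$, and $\psi^*=\min\psi$. The $2m$ functions $\pm r_i$ are called *pieces* and are written $\phi_i$. The set of pieces equal to $\psi$ at $x$ is $\mathcal A(x)$.

DEFINITION 1. A problem is *nondegenerate* if the gradients of the pieces in $\mathcal A(x)$ are affinely independent for every $x$, and any $n$ columns of $A$ are linearly independent (the Haar condition).

These are the primal and dual nondegeneracy assumptions of [2]. Under them the minimizer is unique. A *vertex* is a point $v$ with $\psi(v)>0$ and $|\mathcal A(v)|=n+1$. It has unique multipliers $\mu_i(v)$ such that

$$\sum_{i\in\mathcal A(v)}\mu_i(v)=1,\qquad \sum_{i\in\mathcal A(v)}\mu_i(v)\phi_i(x)=\psi(v)\quad\text{for all }x. \tag{1.1}$$

They are all nonzero, and $v$ is optimal if and only if they are all positive.

## 2. The algorithms.

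### 2.1. The search direction.

Fix $\tau,\gamma\in(0,1)$. Let $(x,\lambda)=(x^k,\lambda^k)$ be the current iterate, let $\sigma_i$ be the sign of $r_i(x)$, and let $j$ be the unique index with $|r_j(x)|=\psi(x)$. Define

$$s_i=\sigma_jr_j-\sigma_ir_i,\quad \nu_i(\lambda)=\sigma_i\lambda_i\quad(i\ne j),\qquad s_j=\sigma_jr_j,\quad \nu_j(\lambda)=1-\sum_{i=1}^m\sigma_i\lambda_i .$$

For $i\neq j$ we call $s_i$ a *slack*. Algorithm 2 of [2], the hybrid method, sets

$$\eta=\frac{\|(s_i\nu_i(\lambda))_i\|_2}{\psi(x^0)}+\max_i\max(-\sigma_i\lambda_i,0),\qquad \theta=\frac{\eta}{\gamma+\eta},$$

$$\delta_i=\theta+(1-\theta)|\nu_i(\lambda)|,\qquad \tau^k=\max(\tau,1-\theta). \tag{2.1}$$

Algorithm 1 uses $\theta=1$. The direction $d\in\Re^n$ and the next multiplier vector $\lambda^+$ solve

$$\delta_i\dot s_i(d)+s_i(x)\nu_i(\lambda^+)=0\quad(1\le i\le m),\qquad A\lambda^+=0. \tag{2.2}$$

This is system (4.6) of [2] in components. Put $\kappa_i=\nu_i(\lambda^+)/\delta_i$. With $j$ and $\sigma$ held fixed,

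$$s_i(x+\alpha d)=(1-\alpha\kappa_i)s_i(x),\qquad D\overset{\rm def}{=}-\sigma_j\dot r_j(d)=\sum_i s_i\delta_i\kappa_i^2 . \tag{2.3}$$

The *standard start* [2, §7] is the least squares solution $x^0$, with $\lambda^0=\tau r(x^0)/\psi(x^0)$. The published parameters are $\tau=.975$ and $\gamma=.99$.

### 2.2. The line search.

The next point is $x^+=x+\alpha d$, where

$$\alpha=\alpha_\sharp+\tau^k(\alpha_l-\alpha_\sharp). \tag{2.4}$$

Here $\alpha_l$ is a breakpoint, and $\alpha_\sharp$ is the preceding breakpoint, or zero if there is none. We consider three rules.

**(P)** The breakpoints are the kinks of $\alpha\mapsto\psi(x+\alpha d)$, and $\alpha_l$ is the first at which descent ends. If $\theta\le.01$, at most one kink is crossed.

**(O)** As in (P), but at most one kink is crossed whatever the value of $\theta$.

**(F)** The breakpoints are the points where other pieces meet $\sigma_jr_j$, and $\alpha_l$ is the first at which a nondecreasing piece does so.

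Rule (P) is the method described in [2, §2.2]. After a crossing, intersections are taken with the new maximum residual, and the step ends just short of the minimizer on the ray. Rule (F) results if the pseudocode of [2] is instead read with its breakpoint list never updated. Our cycling example concerns (P).

There is one further safeguard. If $\alpha_\sharp=0$, let $l$ and $\ell$ be the first two residuals to meet $\sigma_jr_j$, counting ties with multiplicity. If

$$|\nu_l(\lambda^+)-\nu_\ell(\lambda^+)|<(1-\tau^k)\nu_l(\lambda^+),$$

then $l$ is *flagged*, and $\delta_l$ is reduced by $\theta/2$ in the next iteration. As in [2, §5], this applies to both algorithms. No index is ever flagged in our examples.

Arithmetic is exact throughout. A sequence is *well defined* if every iterate has a unique maximum piece. We assume this in §3, as [2] does, and verify it for the examples.

## 3. Global convergence.

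In Lemmas 1–3 the problem is nondegenerate, and $\{x^k\}$ is a well-defined sequence generated by either algorithm with any of the three rules. The function $\psi$ decreases along each step, so the sequence is bounded. We suppose that

$$\bar\psi\overset{\rm def}{=}\lim\psi(x^k)>\psi^* \tag{3.1}$$

and examine the consequences. The first two lemmas follow the arguments of [2, §5].

LEMMA 1. *The numbers $\theta$, $\delta_i$, and $1-\tau^k$ are bounded above and bounded away from zero, and $d^k\to0$. Every limit point $v$ is a vertex. Along a subsequence with $x^k\to v$, the numbers $\sigma_i\lambda_i^{k+1}$ tend to $\mu_i(v)$ for active residuals and to zero for the others.*

*Proof.* Dikin's lemma [10] states that the solutions of a fixed full rank least squares problem are bounded over all positive diagonal weightings. By (2.2), $\lambda^+$ minimizes $\sum(s_i/\delta_i)\nu_i(\lambda)^2$ subject to $A\lambda=0$. There are finitely many choices of $(j,\sigma)$, so $\{\lambda^k\}$ is bounded.

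If $\theta\to0$ along a subsequence, then $\eta\to0$. A limit of $(x^k,\lambda^k)$ then satisfies the optimality conditions, contrary to (3.1). This gives the stated bounds, and shows that $\kappa_i$ and $d^k$ are bounded.

The piece $\sigma_ir_i$ can meet $\sigma_jr_j$ only at $\alpha=1/\kappa_i$, and $-\sigma_ir_i$ starts at least $\bar\psi$ below it. Hence the first breakpoint is bounded away from zero, and $\psi(x^k)-\psi(x^{k+1})\ge cD$ for some $c>0$. Thus $D\to0$. By (2.2) and (2.3), $s_i\nu_i(\lambda^+)\to0$ and $d^k\to0$.

If $x^k\to v$, any limit $\bar\lambda$ of $\lambda^{k+1}$ is therefore supported on the active residuals, with $A\bar\lambda=0$ and $\sum\sigma_i\bar\lambda_i=1$. The Haar condition forces $n+1$ nonzero components, and (1.1) identifies them. □

There are finitely many vertices, so each late iterate is close to exactly one limit point. Call a step *local* if both its ends are close to the same one, and a *jump* otherwise. In a late step from near $v$, $\kappa_i$ has the sign of $\mu_i(v)$ for active $i\ne j$. Hence (2.3) gives the following.

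**(L)** In a late local step, a nonmaximum active piece with a negative multiplier stays below the old maximum piece, and its slack increases. If the maximum piece does not change, the slacks of the active pieces with positive multipliers decrease.

LEMMA 2. *There are infinitely many jumps.*

*Proof.* Otherwise $x^k\to v$, and some multiplier at $v$ is negative. Since active slacks tend to zero, (L) shows that this multiplier belongs to the maximum piece $j$ for all large $k$. Thus the other multipliers are positive and no breakpoint is crossed. So $\alpha=\tau^k/\kappa_l$, where $l$ maximizes $\kappa_i$ over the active $i\ne j$. The slope of $\phi_l$ is $s_l\kappa_l-D$. We show that it is eventually negative, which forces a crossing.

If $n=1$, this follows from $\mu_l>1$ and (2.3). Let $n\ge2$. We claim that $l$ is eventually fixed and that $\kappa_i\le c\kappa_l$ for the other active $i\ne j$, with $c<1$. In the limit, $1/\kappa_i$ equals $1-\theta+\theta/\mu_i$, or $1-\theta+\theta/(2\mu_i)$ if $i$ is flagged. Let $I$ be the set of indices with the largest $\mu_i$.

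If $l\notin I$ for all large $k$, then $l$ is always flagged, hence fixed, and $\ell\in I$. The flag test gives $\mu_\ell\le(2-\tau)\mu_l$, and the claim follows. Otherwise $l\in I$ from some iteration on. The claim is then clear if $|I|=1$. If $|I|>1$, then $\ell\in I$ as well, so the same $l$ is flagged at every later iteration, and the claim again follows.

By (2.3), $s_l/s_i\to0$ for any other active $i\neq j$. Since $D\ge s_i\delta_i\kappa_i^2$, the slope of $\phi_l$ becomes negative. □

Everything therefore depends on whether jumps can persist. Their form is quite rigid.

LEMMA 3. *Every infinite sequence of jumps $x\to x^+$ has a subsequence on which $x\to v$, $x^+\to v'\ne v$, the index $j$ is fixed, and the following hold. Here $\mu_i=\mu_i(v)$ and sums run over $\mathcal A(v)-\{j\}$.*

(a) *For $i\in\mathcal A(v)-\{j\}$ the limits $\omega_i=\lim\alpha s_i\kappa_i$ exist. They satisfy $\mu_i\omega_i\ge0$ and $\omega_i\le\omega$, where $\omega=\sum\mu_i\omega_i>0$.*

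(b) *The rule is* (P). *There are distinct $q,h\in\mathcal A(v)\cap\mathcal A(v')$, both different from $j$, such that $h$ is the maximum piece at $x^+$, $\omega_q=\omega_h=\omega$, and at $x$*

$$s_q<s_h<\sum\mu_is_i. \tag{3.2}$$

(c) *Some $p\in\mathcal A(v')-\mathcal A(v)$ has $\mu_p(v')<0$, and the slacks at $x^+$ satisfy $s_q/s_p\to0$.*

*Proof.* Pass to a subsequence on which $v$, $v'$, and all indices below are fixed. Put $u_i=\phi_i(v')-\phi_i(v)$. For $i\in\mathcal A(v)$ we have $u_i\le0$, and (2.3) gives $\omega_i=u_i-u_j$. By (1.1), $\sum\mu_i\omega_i=-u_j$. Each term is nonnegative because $\kappa_i$ has the sign of $\mu_i$. The terms do not all vanish, because the active slacks are coordinates on $\Re^n$. This proves (a) and shows that $u_j<0$.

On $\mathcal A(v')$ the $u_i$ are nonnegative and not all zero, and $\sum_{\mathcal A(v')}\mu_i(v')u_i=0$. Hence some $p\in\mathcal A(v')$ has $u_p>0$ and $\mu_p(v')<0$. Under (F) the increasing piece $p$ would remain below piece $j$. This is impossible, since $\phi_j(v')<\bar\psi=\phi_p(v')$.

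So the rule is (P) or (O), and a kink is crossed because $u_j<0$. Let $h$ be the maximum piece at $x^+$, and let $q$ be the piece it replaces at $\alpha_\sharp$. Both decrease along the ray, $q$ faster than $h$. Therefore

$$\phi_q(x)>\phi_h(x)>\phi_h(x^+)\ge\bar\psi .$$

Thus $q,h\in\mathcal A(v)$ and $u_h=0$.

Parametrize the ray as $x+a(x^+-x)$, and let $a_\sharp<1<a_l$ be the two breakpoints. Then (2.4) reads

$$(1-\tau^k)(1-a_\sharp)=\tau^k(a_l-1). \tag{3.3}$$

Piece $p$ meets piece $h$ at $a=1+o(1)$. Hence $a_l\to1$, and $a_\sharp\to1$ by (3.3). It follows that $q\in\mathcal A(v')$ and $u_q=0$. In particular $q\ne j$, so at least two kinks are crossed and the rule is (P). Also $\omega_q=\omega_h=\omega$. Since $\psi(x)-\bar\psi=\sum\mu_is_i$ by (1.1), the inequalities for $\phi_q(x)$ and $\phi_h(x)$ give (3.2).

Finally, at $x^+$ we have $s_q=(1-a_\sharp)\,o(1)$ and $s_p\ge(a_l-1)(u_p-o(1))$. Together with (3.3), this proves (c). □

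THEOREM 4. *On a nondegenerate problem, a well-defined sequence generated by Algorithm 1 or 2 converges to the minimizer in each of the following cases:*

(i) *the rule is* (O) *or* (F);

(ii) *no two nonoptimal vertices have the same value of $\psi$;*

(iii) *$n\le3$;*

(iv) *$n=4$, Algorithm 2 is used, and $\gamma\ge1/\sqrt2$.*

*Proof.* It suffices to contradict (3.1). Lemmas 2 and 3 do so in cases (i) and (ii).

For the other cases, consider *visits*: a jump arriving near a vertex $v$, some local steps (possibly none), and a departing jump. Choose a sequence of visits with fixed indices and flags at departure, such that Lemma 3 applies both to the arrivals and to the departures. Let $p$ be the piece given by (c) on arrival. By (L), it is never the maximum during the visit. Let $j,q,h$ belong to the departure.

Parts (a) and (b) give $\mu_q,\mu_h>0$ and $\mu_q+\mu_h\le1$. By (3.2), at departure

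$$\sum_{i\notin\{j,q,h\}}\mu_is_i>(1-\mu_h)s_h-\mu_qs_q>0 .$$

So there is a further active piece $e$ with $\mu_e>0$. The five pieces $j,q,h,e,p$ are distinct, and hence $n\ge4$. This proves (iii).

In case (iv) these are all the active pieces, and at departure

$$\mu_es_e>|\mu_p|s_p. \tag{3.4}$$

Since $\omega_e\le\omega_q$, we also have $s_e=O(s_q)$. Thus $s_p=O(s_t)$ for each $t\in\{q,h,e\}$.

Suppose that the maximum piece does not change during the local steps of infinitely many of the visits. The piece called $q$ in the arriving jump is then some $t\in\{q,h,e\}$. By (c) and (L), $s_t/s_p\to0$ at departure, a contradiction.

We may therefore assume that the maximum changes in a local step of each visit. By (L), $\mu_j>0$. Let $t\in\{q,h,e\}$ be the maximum just before the last change. By (L), $s_t<s_p$ from that change onward. Hence at departure

$$s_p>\min(s_q,s_e). \tag{3.5}$$

The step before departure is local, and $p$ has the only negative multiplier. So $\eta\to|\mu_p|$, and $\theta/(1-\theta)\to\beta=|\mu_p|/\gamma$. Put

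$$K_i=\lim(1-\theta)\kappa_i=\frac{\mu_i}{\beta_i+|\mu_i|},\qquad S_i=\frac{\omega_i}{K_i}=\lim\frac{\alpha s_i}{1-\theta},$$

where $\beta_i\in\{\beta,\beta/2\}$. By (3.2), $K_q\ge K_h$ and

$$\sum\mu_iS_i\ge S_h=\frac{\omega}{K_h}=\sum\mu_iS_i\frac{K_i}{K_h}.$$

Discarding the term for $q$, and using $0<K_h<1$, we obtain

$$|\mu_p|S_p\Big(1+\frac{|K_p|}{K_h}\Big)\le\mu_eS_e\Big(1-\frac{K_e}{K_h}\Big)\le\mu_eS_e(1-K_e)\le\beta\omega_e\le\beta S_p .$$

The last inequality follows from $\omega_e\le S_e$, $\omega_e\le\omega\le S_q$, and (3.5).

Now $|K_p|\ge\gamma/(1+\gamma)$. If $S_p>0$, it follows that $\gamma(1+2\gamma)<1+\gamma$, that is, $2\gamma^2<1$. This is excluded.

If $S_p=0$, then (3.5) gives $S_e=0$ and, eventually, $s_p>s_e$. By (a), $\mu_q+\mu_h=1$. Hence $|\mu_p|=\mu_j+\mu_e>\mu_e$, which contradicts (3.4). □

## 4. Cycling in five or more variables.

Lemma 3 indicates what to build. A jump must follow two almost equal, almost constant residuals that cross each other just before the next vertex. We place one such pair on each side of a triangle. In this section $n\ge5$, $N=n-4$, $\tau\ge1/2$, and the rule is (P).

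### 4.1. The problems.

Subscripts of vertices, coordinates, and residuals are taken modulo 3. On $\Re^n$ use coordinates $t_0,t_1,t_2$ with sum one, together with $\zeta_0,\zeta_1,\zeta_2$ and $\xi_2,\dots,\xi_N$. Set $\xi_1=0$. Let $v_k$ be the point with $t_k=1$ and all other coordinates zero.

For a small rational $\rho>0$, the *base problem* has $3n-3$ main residuals $r_i=11-y_i$, where

$$\begin{aligned}
y_{h_k}&=t_{k-1},\qquad y_{q_k}=t_{k-1}+\zeta_k,\\
y_{e_{k,a}}&=\tfrac15t_{k+1}+t_{k-1}-\rho^2\zeta_{k+1}+\xi_a\qquad(1\le a\le N),\\
y_{p_k}&=\tfrac12(y_{h_{k-1}}+y_{q_{k-1}})+5y_{q_k}+4y_{h_k}+\tfrac1N\textstyle\sum_a y_{e_{k,a}} .
\end{aligned}$$

We call $h_k,q_k$ *paired* residuals, and $p_k,e_{k,a}$ the *private* residuals of $v_k$. To make $v_0$ the least squares solution, add $n+3$ copies of the *balancing* residual

$$4-\frac1{4(n+3)}\sum_{i\ \rm main}r_i(v_0)\big(r_i(x)-r_i(v_0)\big).$$

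It equals $4$ at $v_0$, and $4+(91.44+.84N)/(4N+28)<7$ at $v_1$ and $v_2$. In all, $m=4n$.

Let $B_k=\{q_k,h_k,e_{k,1},\dots,e_{k,N},p_k\}$. At $v_k$ the $n+1$ residuals in $\{h_{k-1},q_{k-1}\}\cup B_k$ equal 11, and all others lie in $(0,11)$. Define

$$s_{k,i}=r_{h_{k-1}}-r_i,\qquad i\in\{q_{k-1}\}\cup B_k .$$

The $n$ active functions $y_i$ other than $y_{p_k}$ are independent, and the relation defining $y_{p_k}$ has a nonzero coefficient sum. Hence the $s_{k,i}$ are coordinates centered at $v_k$. That relation also gives the multipliers in Table 1, and $\mu_{h_{k-1}}=1/20$.

TABLE 1

| $i$ | $q_{k-1}$ | $q_k$ | $h_k$ | $e_{k,a}$ | $p_k$ |
|---|---|---|---|---|---|
| $\mu_i(v_k)$ | $1/20$ | $1/2$ | $2/5$ | $1/(10N)$ | $-1/10$ |
| $s_{k,i}(v_{k-1})$ | $0$ | $1$ | $1$ | $1$ | $10$ |
| $s_{k,i}(v_{k+1})$ | $0$ | $-1$ | $-1$ | $-4/5$ | $1/5$ |
| $-s_{k,i}(v_{k+1})/\mu_i(v_k)$ | $0$ | $2$ | $5/2$ | $8N$ | $2$ |

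At the centroid of the triangle $\psi=32/3$, so $11>1.03\,\psi^*$.

Let $\mathcal F$ be the family of problems near the base problem in which the paired residuals keep their values at all three vertices, the private residuals of $v_k$ equal 11 at $v_k$, and $v_0$ is the least squares solution. For these problems $\zeta_k$ denotes $r_{h_k}-r_{q_k}$. It vanishes on the triangle.

LEMMA 5. *Arbitrarily near the base problem, $\mathcal F$ contains a rational problem that is nondegenerate and remains so under all small perturbations of $(A,b)$.*

*Proof.* It suffices that, for every set $S$ of rows of the indicated size and all signs $\sigma_i$, the following vectors, $i\in S$, be independent:

1. $a_i$, when $|S|=n$;
2. $(\sigma_ia_i,1)$, when $|S|=n+1$;
3. $(\sigma_ia_i,\sigma_ib_i,1)$, when $|S|=n+2$.

Each $S$ omits a balancing row, and the normal equations can be solved rationally for the gradient of that row. Thus rational problems are dense in $\mathcal F$, and the rows in $S$ are restricted only by their prescribed values at the vertices. We show that no determinant vanishes identically under these restrictions.

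The $n-2$ derivatives transverse to the triangle are free in every row. So we need only make the remaining two, three, or four columns independent. Within the plane of the triangle, the paired rows have gradients $-\nabla t_k$, and every other row has an arbitrary gradient. This settles case 1.

In case 2 we need three noncollinear signed gradients. If $S$ contains an unpaired row, apply case 1 to the others and then choose the gradient of this row. Otherwise $S$ consists of the six paired rows. Three vectors $\pm\nabla t_0,\pm\nabla t_1,\pm\nabla t_2$ are never collinear, since their linear relation has coefficients $\pm1$, whose sum is odd.

In case 3 we need the points $\sigma_i(r_i(v_0),r_i(v_1),r_i(v_2))$ to span $\Re^3$ affinely. Choose an unpaired row in $S$. By case 2 the other points generically span at least a plane. If the chosen row is balancing, its point is arbitrary. If it is private to $v_k$, its point ranges over a plane on which the coordinate belonging to $v_k$ is $\pm11$. Some row in $S$ is not active at $v_k$, and generically its point is not in that plane. In either case the chosen point can be moved off any plane spanned by the others. □

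Given $P\in\mathcal F$ and $z$ near $v_0$, form $P_z$ by changing one balancing residual $r_o$. Give it the value $r_o(v_0)$ at $z$, and choose its gradient so that $z$ is the least squares solution. Then $P_z$ depends continuously on $z$, and $P_{v_0}=P$.

### 4.2. A first-order orbit.

Take any points $x^k$ near $v_k$, $k\ge0$. We evaluate (2.1) and (2.2) along them for $P_z$, using $j=h_{k-1}$, all signs positive, and no flags. We use $\lambda^0=\tau r(z)/\psi(z)$, and $\psi(z)$ in place of $\psi(x^0)$. This defines numbers $\theta^k$, $\tau^k$, and $\kappa_{k,i}$.

These definitions make sense even when an active slack is zero or slightly negative. Indeed, (2.2) is nonsingular at $x=v_k$ for all positive $\delta$. In the homogeneous system, the equations for the active slacks force $d=0$. The other equations then make $\lambda$ an affine dependence among the active gradients, so $\lambda=0$. The solution of (2.2) at $v_k$ is $d=0$, $\lambda^+=\mu(v_k)$, extended by zeros. Therefore

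$$\lambda^{k+1}=\mu(v_k)+O(\|x^k-v_k\|), \tag{4.1}$$

uniformly for $z$ near $v_0$ and $\delta$ in a compact set of positive vectors. By induction $\delta$ stays in such a set, because the multiplier of $p_k$, which is near $-1/10$, keeps $\theta$ away from zero.

With $p=p_{k+1}$, define

$$F_k=\frac{\tau^k}{1-\tau^k}\cdot\frac{\kappa_{k+1,q_k}}{\kappa_{k+1,p}}\cdot\frac{s_{k+1,p}(x^{k+1})-s_{k+1,p}(x^{k+2})}{s_{k+1,p}(x^{k})-s_{k+1,p}(x^{k+1})}. \tag{4.2}$$

A bar denotes the value of a quantity when $x^k=v_k$ for all $k$. Define vectors $\bar X_k$ and numbers $c_k,\rho_k$ by

$$\dot s_{k,i}(\bar X_k)=-\frac{s_{k,i}(v_{k+1})}{\bar\kappa_{k,i}},\qquad c_k=\bar F_k\frac{\dot\zeta_k(\bar X_k)}{\dot\zeta_k(\bar X_{k+2})},\qquad \rho_0=\rho,\quad\rho_{k+1}=\frac{c_k}{\rho_k}. \tag{4.3}$$

Taking $i=q_{k-1}$ shows that $\dot\zeta_{k-1}(\bar X_k)=0$. The barred quantities and $c_k$ have period three for $k\ge1$. Consequently $\rho_k$ has period six for $k\geq1$, since

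$$\frac{\rho_{k+6}}{\rho_k}=\frac{c_{k+1}c_{k+3}c_{k+5}}{c_kc_{k+2}c_{k+4}}=1 .$$

LEMMA 6. *Fix $\rho$ sufficiently small. For $P\in\mathcal F$ sufficiently near the base problem, $z$ sufficiently near $v_0$, and all $k\ge0$:*

(a) *$\bar\theta^k>1/12$, $\bar\kappa_{k,q_{k-1}}>0$, and $0<\rho_k<1/2$;*

(b) *for $i\in B_k$, the numbers $\dot s_{k,i}(\bar X_k)$ and $s_{k,i}(v_{k-1})$ are positive, and the ratio of the first to the second is least only for $i=p_k$;*

(c) *$\dot\zeta_k(\bar X_k)<0$ and $\dot\zeta_{k+1}(\bar X_k)<0$;*

(d) *$\dot r_{h_k}(\bar X_k)>4\rho_k\,\dot r_{h_k}(\bar X_{k+1})>0$.*

*Proof.* By periodicity these are finitely many strict inequalities between continuous functions of $(P,z)$. It suffices to check them for the base problem with $z=v_0$.

For $k\ge1$ we have $\bar\eta\ge1/10$, and for $k=0$ we have $\bar\eta\ge6\tau-1\ge2$. Thus $\bar\theta^k>1/11$, and the weights of the active slacks lie in $[1/11,1]$.

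The residuals in $B_k$ share a common weight $\bar\delta_k$, because their old multipliers all equal zero if $k\ge1$, and all equal $\tau$ if $k=0$. Hence $\dot s_{k,i}(\bar X_k)$ is $\bar\delta_k$ times the last row of Table 1. This proves (b), and gives $\dot\zeta_k(\bar X_k)=-\bar\delta_k/2$.

Put $L=(9+4N)/5$. By (1.1),

$$\dot r_{h_{k-1}}(\bar X_k)=\bar\delta_kL,\qquad \dot r_{h_k}(\bar X_k)=\bar\delta_k(L-\tfrac52)\ge\bar\delta_k/10 .$$

Substituting in the formula for $y_{e_{k,1}}$ gives

$$\dot\zeta_{k+1}(\bar X_k)=-\rho^{-2}\bar\delta_k\big(8N+L/5-\tfrac52\big),$$

which proves (c).

By Table 1, $\bar F_k$ is $\bar\tau^k/(100(1-\bar\tau^k))$ times a ratio of two weights. So $c_k/\rho^2$ lies between positive constants independent of $\rho$ and $k$. By periodicity the same is true of $\rho_k/\rho$. Parts (a) and (d) follow for small $\rho$. □

### 4.3. An exact orbit.

Fix $P$ satisfying Lemmas 5 and 6. Let $\mathcal B$ be a closed ball about $v_0$ on which Lemma 6 holds and $P_z$ is nondegenerate. For small $\epsilon>0$ put

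$$\bar\epsilon_0=\epsilon,\qquad\bar\epsilon_{k+1}=\rho_k\bar\epsilon_k,\qquad\pi_k=(2^{-k}\epsilon)^{1/2}.$$

Thus $\bar\epsilon_k\le\pi_k^2$ and $\bar\epsilon_{k+2}=c_k\bar\epsilon_k$. Constants in $O(\cdot)$ below do not depend on $k$, $\epsilon$, or $z$.

LEMMA 7. *For small $\epsilon$ there are points $x^k=v_k+\epsilon_kX_k$, with $\epsilon_k/\bar\epsilon_k\in[\frac12,2]$ and $\|X_k-\bar X_k\|\le\pi_k$, such that for $z=x^0\in\mathcal B$ and all $k\ge0$,*

$$\kappa_{k,i}\,s_{k,i}(x^k)=\epsilon_k\big(s_{k,i}(x^k)-s_{k,i}(x^{k+1})\big),\qquad i\in\{q_{k-1}\}\cup B_k, \tag{4.4}$$

$$\zeta_k(x^{k+1})-\zeta_k(x^{k+2})=F_k\big(\zeta_k(x^{k+1})-\zeta_k(x^k)\big). \tag{4.5}$$

*Proof.* Let $\mathcal K$ consist of all $(z,(U_k),(u_k))$ with $z\in\mathcal B$, $\|U_k\|\le\pi_k$, and $u_k\in[\frac12,2]$. This set is convex, and it is compact in the product topology. Each of its elements determines

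$$X_k=\bar X_k+U_k,\qquad\epsilon_k=u_k\bar\epsilon_k,\qquad x^k=v_k+\epsilon_kX_k ,$$

the barred quantities being those of $P_z$. By (4.1), the numbers $\theta^k,\tau^k,\kappa_{k,i},F_k$ differ from their barred values by $O(\pi_k^2)$. Set

$$G_k=F_k\,\frac{(\zeta_k(x^{k+1})-\zeta_k(x^k))/\epsilon_k}{(\zeta_k(x^{k+1})-\zeta_k(x^{k+2}))/\epsilon_{k+2}} .$$

Ratios of consecutive $\epsilon_k$ are bounded above and away from zero. Moreover,

$$\zeta_k(x^{k+1})=\epsilon_{k+1}\dot\zeta_k(U_{k+1})=\epsilon_{k+1}O(\pi_k).$$

Hence Lemma 6(c) and (4.3) give $G_k=c_k(1+O(\pi_k))$.

Define a new element $(z',(U_k'),(u_k'))$ by $z'=x^0$ and

$$\dot s_{k,i}(\bar X_k+U_k')=\frac{s_{k,i}(x^k)-s_{k,i}(x^{k+1})}{\kappa_{k,i}},\qquad u_0'=u_1'=1,\quad u_{k+2}'=u_k'\frac{G_k}{c_k}.$$

Then $z'=v_0+O(\epsilon)$ and $U_k'=O(\pi_k^2)$. Since $\sum\pi_k=O(\sqrt\epsilon)$, we also have $u_k'=1+O(\sqrt\epsilon)$. For small $\epsilon$ this defines a map of $\mathcal K$ into itself.

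Each new coordinate is a continuous function of finitely many old ones, so the map is continuous. By the Schauder–Tychonoff theorem, a continuous self-map of a nonempty compact convex subset of a locally convex space has a fixed point. At a fixed point, $z=x^0$ and (4.4) holds. Also $\epsilon_{k+2}=G_k\epsilon_k$, which is (4.5). □

It remains to see that the algorithm produces these points.

THEOREM 8. *Let $n\ge5$, $\tau\in[\frac12,1)$, and $\gamma\in(0,1)$. For each of Algorithms 1 and 2 with rule* (P), *there is a nondegenerate problem with $m=4n$ on which the sequence from the standard start is well defined and satisfies*

$$x^{3k}\to v_0,\qquad x^{3k+1}\to v_1,\qquad x^{3k+2}\to v_2 .$$

*The three limits are distinct vertices, and $\psi(x^k)>1.03\,\psi^*$ for all $k$.*

*Proof.* Take the points of Lemma 7, with $\epsilon$ small, and the problem $P_{x^0}$. Its least squares solution is $x^0$. If it is close enough to the base problem, then $11>1.03\,\psi^*$, and the inactive residuals lie in $(0,11)$ at each $v_k$. We check that the algorithm moves from $x^k$ to $x^{k+1}$ without setting a flag.

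*The maximum piece.* The slacks for $i\in B_k$ are positive at $x^k$, by Lemma 6(b). The remaining active slack is $\zeta_{k-1}$. By (4.4) and Lemma 6(a), (c),

$$\zeta_{k-1}(x^k)=\frac{\epsilon_k\epsilon_{k+1}}{\kappa_{k,q_{k-1}}}\big(-\dot\zeta_{k+2}(\bar X_{k+1})+O(\pi_k)\big)>0 .$$

So $h_{k-1}$ is the unique maximum at $x^k$, and the quantities of §4.2 are those that the algorithm computes.

*The direction.* The $s_{k,i}$ are coordinates. Comparing (4.4) with (2.3) therefore gives $x^{k+1}=x^k+d^k/\epsilon_k$.

*The stepsize.* Write $x(a)=x^k+a(x^{k+1}-x^k)$ and $p=p_{k+1}$. We have $\zeta_k(x^k)<0<\zeta_k(x^{k+1})$, so $h_k$ overtakes $q_k$ at some $a_\sharp\in(0,1)$. By (4.4) at iteration $k+1$, and by (4.5),

$$1-a_\sharp=\frac{\zeta_k(x^{k+1})}{\zeta_k(x^{k+1})-\zeta_k(x^k)}=\frac{\epsilon_{k+1}F_k}{\kappa_{k+1,q_k}} .$$

For $i\in B_{k+1}$, the function $s_{k+1,i}(x(a))$ decreases, and it vanishes at

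$$a=1+\epsilon_{k+1}\Big(\frac{\dot s_{k+1,i}(\bar X_{k+1})}{s_{k+1,i}(v_k)}+O(\pi_k)\Big).$$

By Lemma 6(b) the first of these zeros, $a_l>1$, belongs to $p$. By (4.4),

$$a_l-1=\frac{\epsilon_{k+1}}{\kappa_{k+1,p}}\cdot\frac{s_{k+1,p}(x^{k+1})-s_{k+1,p}(x^{k+2})}{s_{k+1,p}(x^{k})-s_{k+1,p}(x^{k+1})}.$$

In view of (4.2), the numbers $a_\sharp$ and $a_l$ satisfy the step rule (3.3).

For $a\in[a_\sharp,a_l]$ the point $x(a)$ is within $O(\epsilon)$ of $v_{k+1}$, so only pieces active there can be maximal. Hence $a_\sharp$ and $a_l$ are consecutive kinks of $\psi$, with maximum piece $h_k$ between them. This piece decreases along the ray: since $\epsilon_{k+1}\le4\rho_k\epsilon_k$, Lemma 6(d) gives

$$r_{h_k}(x^k)-r_{h_k}(x^{k+1})=\epsilon_k\dot r_{h_k}(X_k)-\epsilon_{k+1}\dot r_{h_k}(X_{k+1})>0 .$$

The piece $p$ increases along the ray. By convexity, descent ends exactly at $a_l$. Since $\theta^k>.01$, rule (P) selects these two kinks and returns $x^{k+1}$. No flag is set, because $a_\sharp>0$.

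Finally, $\epsilon_k\to0$, and $\psi(x^k)$ decreases to 11. □

*Note.* The same proof works with $P_z=P$ for all $z$. Thus there is also a fixed rational nondegenerate problem with cycling starting points arbitrarily close to its least squares solution. One may also take $\lambda^0=0$. Then $A\lambda^0=0$, the initial value of $\bar\eta$ is one at $z=v_0$, and every $\tau\in(0,1)$ is allowed.

## 5. The number of iterations.

By Theorem 4, all versions of the method converge when $n=2$. The experiments in [2] needed at most 22 iterations. In the worst case, however, even one crossing per step can sustain a long zigzag in a narrow valley.

Let $\tau=.975$. Put $Y=\tau$ for rules (P) and (O), and $Y=10\tau/11$ for rule (F). For small $\epsilon>0$ set

$$w=\frac{5\epsilon^2}{1-Y},\qquad\chi=221Yw,\qquad f=1+10w-\epsilon(u-4\epsilon)-\chi(y-Yw).$$

In the variables $(u,y)$, consider the residuals

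$$r_{1,2}=f\pm y,\qquad r_{3,4}=f\pm21y-20w,\qquad r_5=u. \tag{5.1}$$

THEOREM 9. *Let $\tau=.975$ and $\gamma\in(0,1)$, and fix one of the three rules. For small $\epsilon$, problem (5.1) is nondegenerate, and both algorithms, from the standard start, satisfy*

$$\psi(x^k)>(1+\epsilon/3)\,\psi^*\qquad\text{for all }k\le1/(20000\,\epsilon).$$

*In particular, $\epsilon=2^{-L}$ gives data of $O(L)$ bits that require $\Omega(2^L)$ iterations to reach relative accuracy $\epsilon/3$.*

*Proof.* The five gradients are pairwise independent. At most two of $r_1,\dots,r_4$ are active together, and this requires $|y|\le w$. Among their negatives only $-r_3$ or $-r_4$ can be active. That requires $f\le20w$, and then also $|y|>w$, since otherwise $r_5$ dominates. So at most three pieces are active, and an active triple consists of $\pm r_5$ and two others. The line through the gradients of those two either has constant first coordinate $-\epsilon$, or passes through $(0,\pm21)$ with slope $O(\epsilon)$. It misses $(\pm1,0)$. Thus the problem is nondegenerate.

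The normal equations hold at $(4\epsilon,Yw)$, where $r_1+\dots+r_4=4$. We show by induction that $|y|=Yw$ as long as $0<u\le1/2$. Changing the signs of $y$ and $\chi$ and relabeling the residuals if necessary, assume $y=Yw$, so that $j=1$. The induction hypothesis also includes

$$\theta\ge.03,\quad\delta_1\le3,\quad\delta_2\le35\theta,\quad\delta_3\le3\theta,\quad\delta_4\le2\theta,\quad\delta_5\le\theta+4\epsilon. \tag{5.2}$$

This is trivial for Algorithm 1. It holds initially for Algorithm 2, where $\eta=2.9+O(\epsilon)$. It implies $\tau^k=\tau$.

Write $d=(U,-V)$, so that $D=\epsilon U+(1-\chi)V$. The terms $i=1,2,5$ in (2.3) give $D\ge c(U^2+V^2/\epsilon^2)$ for a constant $c>0$. Hence $U=O(\epsilon)$, while $V$, $D$, and $\nu_1(\lambda^+)$ are $O(\epsilon^2)$. Equations (2.2) now give

$$\lambda_2^+=\frac{\delta_2V}{Yw},\qquad\lambda_3^+=-\frac{\delta_3V}{(1-Y)w},\qquad\lambda_4^+=\frac{\delta_4V}{(Y+10/11)w},$$

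$$2\lambda_2^+-20\lambda_3^++22\lambda_4^+=1+O(\epsilon),\qquad\lambda_5^+=\epsilon+O(\epsilon^2),\qquad U=\frac{\epsilon s_5}{\delta_5}(1+O(\epsilon)).$$

In particular $V>0$. Since $\delta_3\ge\theta$ and $Y\ge39/44$,

$$E\overset{\rm def}{=}\frac{2\lambda_2^++22\lambda_4^+}{20|\lambda_3^+|}\le\frac{1-Y}{20}\Big(\frac{70}{Y}+\frac{44}{Y+10/11}\Big)<.59 .$$

It follows that $|\lambda_3^+|>1/32$ and

$$R\overset{\rm def}{=}\frac{\epsilon U}{V}=4s_5\frac{\delta_3}{\delta_5}(1+E)(1+O(\epsilon))\in(1.9,\,20).$$

The slopes of $r_2$ and $r_4$ are therefore $V(1+\chi-R)<0$ and $V(21+\chi-R)>0$. The search crosses the breakpoint $y=0$. It stops before $r_4$ meets $r_2$ at $y=-w$ under (P) and (O), or before $r_4$ meets $r_1$ at $y=-10w/11$ under (F). In each case the new value of $y$ is $-Yw$, and no flag is set. The variable $u$ increases by $2RYw/\epsilon\le8000\epsilon$, so no other piece intervenes.

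In the next iteration the labels $1,2$ are exchanged, as are $3,4$. For Algorithm 2, $\eta\ge|\lambda_3^+|>1/32$ gives $\theta>.03$. The remaining bounds in (5.2) follow from (2.1), the estimates above for $\nu_1(\lambda^+)$ and $\lambda_5^+$, and

$$0<\lambda_1^+\le1.05+O(\epsilon),\qquad 0<\lambda_4^+\le\tfrac1{22}+O(\epsilon),\qquad(1-\theta)|\lambda_3^+|\le\gamma\theta .$$

This completes the induction.

For $k\le1/(20000\epsilon)$ we thus have $u<1/2$, and $\psi(x^k)\ge1-\epsilon/2-O(\epsilon^2)$. On the other hand, $\psi^*\le\psi(.9,0)=1-.9\epsilon+O(\epsilon^2)$. □

## 6. Conclusions.

Nondegeneracy does not ensure convergence of the Coleman–Li method with its full piecewise linear line search. Theorem 10 of [2] fails for that method, and so does the global assertion in Theorem 16. For the hybrid algorithm with the published parameters, the smallest number of variables in which it can fail is exactly five. Our examples do not bear on its rate near the solution.

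The cycling orbits are special. They need vertices of equal value, and we do not claim that they attract nearby orbits or survive rounding. They are also easy to exclude: it is enough to apply at every iteration the one-crossing rule that Algorithm 2 already uses when $\theta$ is small. This does not remove the exponential worst case. For $n=4$, convergence under rule (P) remains undecided for Algorithm 1, and for Algorithm 2 with $\gamma<1/\sqrt2$.
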